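# A Short Proof for Streaming Fair Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function subject to a budget and to quotas $\ell_i\le |S\cap G_i|\le u_i$ on disjoint groups $G_i$. Anonymous (2026) recently gave a streaming algorithm that meets every constraint exactly and has approximation ratio $1/(5+\varepsilon)$. It uses $2+\lceil 4/\varepsilon\rceil$ passes and $O(K\log(K+1)/\varepsilon)$ memory, where $K=\sum_i u_i$. We give a short, self-contained proof of this theorem, in which six passes suffice for every $\varepsilon$. The algorithm puts a price on the budget and swaps elements within groups according to a single test. The analysis consists of one lemma about a pass, a one-line feasibility argument, and an average over four passes. Pricing the budget also improves the other two guarantees of that paper, from $1/(7+\varepsilon)$ to $1/(6+\varepsilon)$ in two passes, and from $0.387-O(\varepsilon)$ to a deterministic $1/2-\varepsilon$ offline.

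## 1 Introduction

Fair submodular maximization with a knapsack (FSMK) asks for a valuable set that fits a budget and takes neither too few nor too many elements from each group. A typical instance is the choice of seed users for an influence campaign (Kempe et al., 2003), where users charge different fees and every community must be represented. In the streaming version, the candidates can be read only a few times and most of them cannot be stored.

The lower quotas are the obstacle, since a subset of a feasible set need not be feasible. Anonymous (2026) overcomes it by passing to an auxiliary problem whose elements are additions to, and replacements in, the lightest fair set. That problem is solved by a local search with three acceptance tests and analyzed through a recurrence over the passes. Its solution is then pruned and decoded, which turns a ratio $\alpha$ into $\alpha/(1+\alpha)$.

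We show that one can work on the fair sets directly. After padding with dummy elements, every fair set has exactly $u_i$ members in group $i$, so swaps within a group preserve fairness. Each swap is charged for its change in weight, at a price $\lambda$ per unit. At a suitable price, the search never exceeds the budget.

**Contributions.** Our main contribution is the proof of Theorem 4.1, given in full in Sections 3 and 4. It yields the ratio $1/(5+\varepsilon)$ within all the pass, memory and query bounds of Anonymous (2026, Theorems 5.2 and 5.3), and it invokes no outside result. It is simpler in three ways.

1. There is no auxiliary objective, and hence no duplicate pruning or transfer of value between two problems.
2. One test replaces three, and marginal values are frozen during a pass. A single inequality therefore covers every optimal element that the search fails to keep.
3. All search passes use the same parameters, and averaging replaces the recurrence.

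Section 5 and Appendix A treat the two-pass and offline settings, and the main proof does not depend on them. Table 1 compares the guarantees.

**Table 1:** Guarantees with all constraints met exactly. The two-pass memory bounds are for fixed $\varepsilon$.

| Setting / work | Approximation | Passes | Memory |
|---|---|---|---|
| Multi-pass: Anonymous (2026) | $1/(5+\varepsilon)$ | $2+\lceil4/\varepsilon\rceil$ | $O(K\log(K+1)/\varepsilon)$ |
| Multi-pass: Theorem 4.1 | $1/(5+\varepsilon)$ | 6 | $O(K\log(K+1)/\varepsilon)$ |
| Two-pass: Anonymous (2026) | $1/(7+\varepsilon)$ | 2 | $O(K)$ |
| Two-pass: Theorem 5.1 | $1/(6+\varepsilon)$ | 2 | $O(K)$ |
| Offline: Anonymous (2026) | $0.387-O(\varepsilon)$, randomized | – | – |
| Offline: Theorem 5.2 | $1/2-\varepsilon$, deterministic | – | – |

**Related work.** Cui et al. (2024) gave a streaming algorithm for FSMK that halves the lower quotas. Offline algorithms with exact feasibility are due to Li et al. (2025) for a constant number of groups and to Zhou et al. (2026) in general. For a matroid alone or a knapsack alone, optimal streaming ratios are now known (Feldman et al., 2026; Hajiaghayi et al., 2026). The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. From it we take the idea of starting at the lightest fair set and measuring cost against the remaining budget.

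Our other ingredients also have precedents. Swapping on frozen marginals with a factor $1+\beta$, and repeating passes until progress is small, are due to Chakrabarti & Kale (2015); see also Chekuri et al. (2015). Lemma 3.1 is a priced version, for bases, of the one-pass inequality of Huang et al. (2020). Lemma 3.2 is the overflow argument for density thresholds (Badanidiyuru & Vondrák, 2014; Anonymous, 2026), stated in contrapositive form. Kazemi et al. (2021) and Nikolakaki et al. (2021) subtract scaled costs from marginals in a stream. Geometric guessing with a moving window comes from Badanidiyuru et al. (2014) and Kazemi et al. (2019). Padding with dummies is standard, and El Halabi et al. (2024) use it in a fairness setting. What we add is the observation that padding and a priced swap test together handle the quotas and the budget at once.

## 2 Problem and Preliminaries

The ground set $N$ is the disjoint union of groups $G_1,\dots,G_h$, and each element has a weight $w(e)\ge0$. The objective $f:2^N\to\mathbb R_{\ge0}$ is given by a value oracle. We write $S+e$ and $S-e$ for insertion and deletion, and $f(e\mid S)=f(S+e)-f(S)$. The function $f$ is monotone and submodular, meaning that $f(e\mid S)\ge f(e\mid T)\ge0$ whenever $S\subseteq T$. Weights, and the labels and bids defined below, extend to sets by summation.

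**Definition 2.1 (FSMK).** Let $B\ge0$, and let $0\le\ell_i\le u_i\le|G_i|$ be integers. A set $S$ is *fair* if $\ell_i\le|S\cap G_i|\le u_i$ for all $i$, and *feasible* if also $w(S)\le B$. The task is to maximize $f$ over feasible sets. In the streaming version, each pass presents $N$ in an arbitrary order.

We drop groups with $u_i=0$ and assume $K=\sum_iu_i\ge1$. We also assume $f(\varnothing)=0$, because a ratio proved for $f-f(\varnothing)$ holds for $f$. In particular, $f$ is subadditive. Memory counts stored elements and numbers.

## 3 A Pricing Framework for FSMK

### 3.1 Encoding fair sets as bases

Add to each $G_i$ exactly $u_i-\ell_i$ dummy elements, which weigh nothing and are ignored by $f$. The algorithm supplies them itself at the start of every pass. A *base* is a set with exactly $u_i$ elements in each enlarged group. The fair sets are precisely the bases with their dummies deleted, so from now on we work with bases.

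The first pass finds a lightest base $C$ by keeping the $u_i$ lightest elements of each group. If $w(C)>B$, the instance is infeasible.

We may assume $w(C)<B$. Indeed, suppose $w(C)=B$, and let $t_i$ be the largest weight in $C\cap G_i$. A base is then feasible exactly when, in each group, it has all elements lighter than $t_i$ and none heavier. Replace the weights below, at and above $t_i$ by $0$, $1$ and $2$, and set $B$ to the new $w(C)$ plus $1/2$. The feasible bases are unchanged, and $C$ is still lightest.

Scale the weights and budget so that $B-w(C)=1$, and put $c(S)=w(S)-w(C)$. Then every base $S$ satisfies

$$c(S)\ge0,\qquad\text{and}\qquad S\text{ is feasible}\iff c(S)\le1. \tag{3.1}$$

Let $C_e$ be a lightest base containing $e$. It is $C$ if $e\in C$, and otherwise it is $C$ with $e$ in place of the heaviest member from the same group. If $C_e$ is infeasible, then no feasible base contains $e$, and we ignore $e$ in all later passes. Thus every $C_e$ considered below is feasible.

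### 3.2 The priced sweep and its analysis

Fix a price $\lambda>0$ and a margin $\beta>0$. During a pass, each element receives a label $v(e)\ge0$, which stays fixed for that pass. The label determines a *bid* and an *ask*:

$$b(e)=v(e)-\lambda w(e),\qquad a(e)=b(e)+\beta v(e).$$

An arriving element enters if its bid beats the lowest ask in its group.

> **Algorithm 1** $\mathsf{Sweep}(\lambda,\beta,S_0)$
>
> 1. Set $S\leftarrow S_0$. List this base in any order as $x_1,\dots,x_K$, and set $v(x_j)\leftarrow f(x_j\mid\{x_1,\dots,x_{j-1}\})$.
> 2. For each arriving $e\notin S_0$:
>    - Set $v(e)\leftarrow f(e\mid S)$.
>    - Let $x$ have the lowest ask among the members of $S$ in the group of $e$.
>    - If $b(e)>a(x)$, set $S\leftarrow S-x+e$.
> 3. Return $S$.

The set $S$ is always a base. We measure progress by the potential

$$\Phi(S)=f(S)-\lambda c(S).$$

**Lemma 3.1 (One sweep).** *Every base $S$ held during the sweep has $\Phi(S)\ge\Phi(S_0)$. For every feasible base $O$, the final base $S$ satisfies*

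$$f(O)\le(2+\beta)f(S)+\lambda+\frac{\Phi(S)-\Phi(S_0)}{\beta}. \tag{3.2}$$

*Proof.* Consider any moment of the sweep. Let $D$ be the set of elements swapped out so far; none of them ever returns. Order the elements by the time they are labeled. Each label $v(e)$ is a marginal with respect to a set that contains all earlier elements of $S$ and consists only of earlier elements of $S\cup D$. Telescoping $f$ in this order and using submodularity gives

$$v(S)\le f(S),\qquad f(X)\le v(X)\quad\text{for every set } X\supseteq S\cup D \text{ of labeled elements}. \tag{3.3}$$

Swapping out $x$ raises $b(S)$ by more than $\beta v(x)$. Since $v(S_0)=f(S_0)$ and $v(S)\le f(S)$,

$$0\le\beta v(D)\le b(S)-b(S_0)\le\Phi(S)-\Phi(S_0). \tag{3.4}$$

This proves the first assertion.

Now let $S$ be the final base. The lowest ask held in a group never falls, because a swap has $a(e)\ge b(e)>a(x)$. When an element is turned away or swapped out, its bid is at most the lowest ask in its group. Hence $b(o)\le a(x)$ whenever $o\notin S$ and $x\in S$ lie in the same group.

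Since $O$ and $S$ are bases, we can pair $O\setminus S$ with $S\setminus O$ within groups. Summing $b(o)\le a(x)$ over the pairs, and then using (3.1) and (3.3), gives

$$v(O\setminus S)\le(1+\beta)\,v(S\setminus O)+\lambda\bigl(w(O)-w(S)\bigr)\le(1+\beta)f(S)+\lambda. \tag{3.5}$$

Finally, monotonicity and (3.3) give

$$f(O)\le f(O\cup S\cup D)\le f(S)+v(D)+v(O\setminus S).$$

Substituting (3.4) and (3.5) proves (3.2). □

A *run* is a sequence of sweeps with the same $\lambda$ and $\beta$. The first starts from $C$, and each later one starts where the previous one ended.

**Lemma 3.2 (Feasibility).** *In a run, a swap from $S$ to $S'=S-x+e$ with $f(S)\le\lambda/2$ and $f(\{e\})\le\lambda/2$ produces a feasible base.*

*Proof.* Lemma 3.1 gives $\Phi(S')\ge\Phi(C)\ge0$, so $\lambda c(S')\le f(S')\le f(S)+f(\{e\})\le\lambda$. □

## 4 Six-Pass Streaming Algorithm

Lemma 3.2 suggests a price of twice the value of the output. That value is not known in advance, so we try a geometric grid of prices.

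> **Algorithm 2** Six-pass algorithm for FSMK
>
> 1. **Pass 1:** compute $C$ and normalize as in Section 3.1, or report infeasibility.
> 2. **Pass 2:** compute $m=\max_e f(C_e)$. If $m=0$, return $C$.
> 3. **Passes 3–6:** in parallel for each $\lambda=2m(1+\varepsilon/2)^j$ with $j=0,\dots,\lceil\log_{1+\varepsilon/2}K\rceil$, perform a run of four sweeps with $\beta=1/2$.
> 4. Return the best feasible base seen, among the bases $C_e$ and all bases held at any time by the runs.

**Theorem 4.1.** *Let $0<\varepsilon\le1$. On every feasible instance, Algorithm 2 returns a feasible solution of value at least $1/(5+\varepsilon)$ times the optimum. It is deterministic and uses at most six passes, $O(K\log(K+1)/\varepsilon)$ memory, and $O(|N|\log(K+1)/\varepsilon)$ value queries in total.*

*Proof.* Let $O$ be an optimal base and $M$ the value returned. Every element has $f(\{e\})\le f(C_e)\le m$, so $m\le M\le f(O)\le Km$. This settles the case $m=0$. Otherwise the grid contains a price with

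$$2M\le\lambda\le(2+\varepsilon)M.$$

Consider the run at this price. It starts at the feasible base $C$. Whenever it holds a feasible base $S$, we have $f(S)\le M$ by the definition of $M$, so its next base is feasible by Lemma 3.2. By induction, all its bases are feasible and satisfy

$$0\le\Phi(S)\le f(S)\le M.$$

One of its four sweeps therefore raises $\Phi$ by at most $M/4$. For that sweep, Lemma 3.1 gives

$$f(O)\le\tfrac52M+(2+\varepsilon)M+\tfrac12M=(5+\varepsilon)M.$$

There are $O(\log(K+1)/\varepsilon)$ runs. Each stores only $S_0$, $S$ and the labels of $S$, and the best feasible base so far is stored once. A sweep makes $O(1)$ queries for each element, to label it and to evaluate the new base if it enters. There are at most $K\le|N|$ dummies, so the resource bounds follow. □

**Comparison of resources.** We have $6\le2+\lceil4/\varepsilon\rceil$ throughout $0<\varepsilon\le1$. Anonymous (2026) allows $O(K(1+\max_i\ell_i)\log(K+1)/\varepsilon^2)$ queries per stream element. Algorithm 2 stays within this bound even if all queries for dummies and initial labels are charged to a single element.

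**More passes.** With $d$ sweeps and $\beta=1/\sqrt d$, the same proof gives the ratio $1/(4+2/\sqrt d+\varepsilon)$ in $d+2$ passes.

## 5 Two-Pass and Offline Algorithms

### 5.1 A moving window of prices

With only two passes, the grid must be chosen during the sweep. We keep the prices that are comparable to the best value seen so far. A sweep that starts late misses a prefix of the stream, but the optimal elements in that prefix are worth little.

> **Algorithm 3** Two-pass algorithm for FSMK
>
> 1. **Pass 1:** proceed as in Algorithm 2. Set $\delta=\varepsilon/5$ and $\beta=1$.
> 2. **Pass 2:** for each arriving $e$:
>    - Record $C_e$, and let $\mu$ be the best value recorded so far.
>    - Keep one sweep for each integer power $\lambda$ of $1+\delta$ in $[2\mu,\,14\mu/\delta]$. Start missing sweeps from $C$, and drop those outside this interval.
>    - Present $e$ to these sweeps and record their resulting bases.
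> 3. Return the best base recorded.

**Theorem 5.1.** *Let $0<\varepsilon\le1$. On every feasible instance, Algorithm 3 returns a feasible $1/(6+\varepsilon)$-approximation in two passes. For fixed $\varepsilon$, it uses $O(K)$ memory and $O(1)$ queries per stream element, apart from $O(K)$ initial queries.*

The proof is in Appendix A.1.

### 5.2 An adaptive price

Offline, the price can be reset after every swap, to the value still missing divided by the budget still available. This ratio is a variant of the barrier potential of Badanidiyuru et al. (2020). We combine it with the classical exchange argument of Fisher et al. (1978) and with partial enumeration, which Sarpatwar et al. (2019) also use alongside swaps.

**Theorem 5.2.** *For $0<\varepsilon<1/2$, FSMK has a deterministic $(1/2-\varepsilon)$-approximation that meets all constraints exactly and runs in time polynomial in $|N|$ and $1/\varepsilon$.*

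The algorithm and its proof are in Appendix A.2.

## 6 Conclusion

The $1/(5+\varepsilon)$ streaming guarantee for FSMK follows from a swap algorithm on padded groups, once the swap test charges for weight. The same viewpoint strengthens the two-pass and offline guarantees. We do not know whether the ratio $1/5$ can be reached in two passes.

## A Complete Proofs for Section 5

Throughout, $O$ is an optimal base.

### A.1 Proof of Theorem 5.1

Let $e_1,e_2,\dots$ be the arrivals of the second pass, including dummies and excluding ignored elements. Put $O_t=O\cap\{e_1,\dots,e_t\}$. Let $\mu_t$ be the value of $\mu$ at step $t$, which is nondecreasing in $t$, and let $M_t$ be the best value recorded by the end of that step.

**Feasibility.** Before processing $e_t$, each live sweep holds a base of value at most $\mu_t$. Also $f(\{e_t\})\le\mu_t\le\lambda/2$. By Lemma 3.2, every recorded base is therefore feasible. Subadditivity also gives $\mu_t\le M_t\le2\mu_t$.

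**Partial sweeps.** Suppose a sweep has seen $e_s,\dots,e_t$ and now holds $S$. Put $Q=C\cup\{e_s,\dots,e_t\}$. We claim that

$$f(O\cap Q)\le4f(S)+\lambda. \tag{A.1}$$

Replace $f$ by the monotone submodular function $X\mapsto f(X\cap Q)$, which changes nothing in the sweep so far. Complete the sweep by presenting the elements outside $Q$. Each such element $e$ bids $-\lambda w(e)$. It is at least as heavy as every member of $C$ in its group, so its bid is at most the initial lowest ask there. That ask never falls, so $e$ is turned away. The completed sweep thus ends at $S$. Lemma 3.1 with $\beta=1$, together with $\Phi(S)-\Phi(C)\le f(S)$, gives (A.1).

**Approximation.** We prove $f(O_t)\le(6+\varepsilon)M_t$ by induction on $t$. If $\mu_t=0$, then all elements seen so far have value zero, and $f(O_t)=0$.

Otherwise, choose a power $\lambda$ of $1+\delta$ with $2M_t\le\lambda\le2(1+\delta)M_t$. Since $\mu_t\le M_t\le2\mu_t$, its sweep is live at step $t$. Let $s\le t$ be the step at which this sweep started. If $s>1$, then $\lambda$ lay above the window at step $s-1$, and the induction hypothesis gives

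$$f(O_{s-1})\le7M_{s-1}\le14\mu_{s-1}<\delta\lambda.$$

If $s=1$, then $f(O_{s-1})=0$. In both cases, subadditivity and (A.1) give

$$f(O_t)\le4M_t+(1+\delta)\lambda\le\bigl(4+2(1+\delta)^2\bigr)M_t\le(6+\varepsilon)M_t.$$

At the last step, $O_t=O$.

**Resources.** At most $O(\varepsilon^{-1}\log(2/\varepsilon))$ sweeps are live at a time. Each uses $O(K)$ memory and $O(1)$ queries per arrival. The labels of $C$ are computed once and shared, and only the best recorded base is retained. □

### A.2 Proof of Theorem 5.2

Pad the groups as in Section 3.1, and keep a lightest base as a fallback. We may assume $f(O)>0$.

**Guesses.** Guess an element $y\in O$ of largest singleton value $m=f(\{y\})$, so that $m\le f(O)\le Km$. Guess also a target $T\ge0$ that is an integer multiple of $\varepsilon m/2$ and satisfies

$$\varepsilon m\le f(O)-2T\le2\varepsilon m.$$

Then $T\ge(1/2-\varepsilon)f(O)$. There are $O(|N|K/\varepsilon)$ pairs $(y,T)$ with $m>0$ and $T\le Km/2$. We try all of them and return the best result.

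For a given pair, delete the elements of singleton value greater than $m$. Move $y$ to a group of its own with quota one, and lower the quota of its former group by one. Abandon the pair if no feasible base remains. Otherwise recompute $C$ and $c$ as in Section 3.1. Every base now contains $y$, and for the correct pair $O$ is still a feasible base.

**Search.** Define

$$g(S)=T+m-f(S),\qquad r(S)=1-c(S).$$

Start at $S=C$, where $r(S)=1$. While $f(S)<T$, set $\lambda=g(S)/r(S)$ and make a swap within a group that raises $\Phi=f-\lambda c$ by at least $\varepsilon m/K$. If there is no such swap, abandon the pair.

**Feasibility and termination.** Suppose $r(S)>0$ and the search moves from $S$ to $S'$. Since $\lambda r(S)=g(S)$,

$$\lambda r(S')-g(S')=\Phi(S')-\Phi(S)\ge\varepsilon m/K.$$

We have $f(S')\le f(S)+m<T+m$, so $0<g(S')\le2Km$. Hence $r(S')>0$, which makes $S'$ feasible, and

$$\frac{g(S')}{r(S')}\le\frac{\lambda}{1+\varepsilon/(2K^2)}.$$

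The price is initially at most $2Km$. It exceeds $m$ as long as the loop continues, because then $g(S)>m$ and $r(S)\le1$. So every pair is finished after $O(K^2\log(2K)/\varepsilon)$ swaps.

**The correct pair is never abandoned.** Suppose $f(S)<T$, and pair each $o\in O\setminus S$ with a distinct $x\in S\setminus O$ in the same group. Submodularity gives

$$f(S-x+o)-f(S)\ge f(o\mid S)-f(x\mid S-x).$$

By submodularity and monotonicity, and since $y\in S\cap O$,

$$\sum_{o\in O\setminus S}f(o\mid S)\ge f(O)-f(S),\qquad \sum_{x\in S\setminus O}f(x\mid S-x)\le f(S)-f(S\cap O)\le f(S)-m.$$

The weight changes of these swaps sum to $c(O)-c(S)\le r(S)$. Their gains in $\Phi$ therefore sum to at least

$$f(O)-2f(S)+m-\lambda r(S)=f(O)-T-f(S)>f(O)-2T\ge\varepsilon m.$$

There are at most $K$ such swaps, so one of them gains at least $\varepsilon m/K$. The search for the correct pair thus ends at a feasible base of value at least $T\ge(1/2-\varepsilon)f(O)$. □
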